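# ASYMPTOTIC EFFICIENCY IN $L_2$ FOR REGRESSION MODELS WITH GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

For equidistant regression with standard normal errors, the minimax $L_2$-risk over a Sobolev class of order $m$ is known with its exact constant. We find the exact asymptotics when an adversary who has seen the data may also replace $s$ of the $n$ observations, for any known $s=o(n)$. The classical formula remains valid with $n^{-1}$ replaced by $n^{-1}+\kappa_m(s/n)^2$. Thus Pinsker's constant is attainable if and only if $s=o(\sqrt n)$. The number $\kappa_m$ is defined by a noiseless recovery problem, and $\kappa_1=6\pi$.

*Key words and phrases.* Nonparametric regression, Pinsker's constant, adversarial contamination, optimal recovery, Nash inequality.

## 1. Introduction and main result

In a few curve estimation problems efficiency has an exact meaning, because the leading constant of the minimax risk is known. Pinsker (1980) found this constant for ellipsoids in Gaussian white noise. Nussbaum (1985) obtained it for regression on an interval without boundary conditions, and attained it by a linear spline smoother. Golubev and Nussbaum (1990) and Efromovich (1996) admitted more general designs and error laws. For the sequence model, Allard (2025) treats general domains and second order terms.

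A single wrong observation makes the maximal risk of the efficient linear smoother infinite. Robust substitutes have been studied by Cox (1983) and, under contamination, by Du et al. (2018), Gao (2020), Zhao and Wan (2024) and Moradi, Akbarinodehi and Maddah-Ali (2025). The optimality statements in these papers concern rates. To our knowledge, it has not been determined how many gross errors are compatible with Pinsker's constant, or what replaces the constant when there are more. We answer both questions in Nussbaum's model.

Let
$$y_j=f(x_j)+\xi_j,\qquad x_j=(j-1)/(n-1),\qquad j=1,\dots,n,$$
with independent $N(0,1)$ errors $\xi_j$. Write $\|\cdot\|$ for the $L_2$-norm and $\|f\|_n^2=n^{-1}\sum f^2(x_j)$. For a given integer $m\ge1$ and given $P>0$, the function $f$ lies in
$$\Theta=\{f\in W_2^m(0,1):\ \|D^mf\|^2\le P\}.$$
Let $d(y,z)$ be the number of coordinates in which two vectors differ. An *$s$-contamination* is any random vector $z$ with $d(y,z)\le s$ almost surely. The altered positions and the new values may depend on $f$, on $y$ and on further randomization. The statistician knows $s$ and observes only $z$. The minimax risk is
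$$R_n(s)=\inf_{\hat f}\ \sup_{f\in\Theta}\ \sup_z\ E\|\hat f(z)-f\|^2,$$
where the inner supremum is over all $s$-contaminations.

Two constants enter the answer. With $\alpha=1/(2m+1)$, the first is Pinsker's:
$$\gamma(m,P)=\big(P(2m+1)\big)^{\alpha}\Big(\frac{m}{\pi(m+1)}\Big)^{1-\alpha}.$$
The second comes from recovering a function from data with an error bounded in $L_1$. For $g\in L_1(0,T)$ put
$$\mathcal C_T(g,p,\delta)=\{F\in W_2^m(0,T):\ \|D^mF\|^2\le p,\ \|F-g\|_1\le\delta\}.$$
Let $\omega_T(p,\delta)$ be the supremum over $g$ of the squared radius of the smallest $L_2$-ball containing this set. Define
$$\Lambda_m=\lim_{T\to\infty}\omega_T(1,1),\qquad \kappa_m=2\pi\big(\Lambda_m/\gamma(m,1)\big)^{(2m+1)/(2m)}.$$

**THEOREM 1.** *The limit $\Lambda_m$ exists and is positive and finite. Let $s=s_n$ be nonnegative integers with $s=o(n)$. Then*

(i) $\displaystyle R_n(s)=\gamma(m,P)\Big(\frac1n+\kappa_m\frac{s^2}{n^2}\Big)^{2m/(2m+1)}(1+o(1));$

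(ii) *the same relation holds for the loss $\|\hat f-f\|_n^2$;*

(iii) $\kappa_1=6\pi$.

For $s=0$, parts (i) and (ii) are Theorem 1 of Nussbaum (1985). We see that his conclusion survives $o(\sqrt n)$ arbitrary alterations of the data, and no more. For $m=1$, say, $\sqrt n$ alterations multiply the asymptotic risk by $(1+6\pi)^{2/3}\approx7.3$. For $m\ge2$ we have no closed form for $\kappa_m$, but Lemma 2.2 expresses it up to a factor 2 through a Nash inequality. The power $4m/(2m+1)$ of the contaminated fraction also occurs in the rates of Uppal, Singh and Póczos (2020) for density estimation.

The proof shows that the risk has two sources. Gaussian noise causes a small error everywhere, while harmful contamination causes a much larger error on a bounded number of intervals of the length of a bandwidth. The two compete for the smoothness budget $P$. Our estimator separates the corresponding parts of the data and applies Pinsker's filter to the first. It then estimates how much of $P$ that part has used, and applies optimal recovery with the remaining budget to the second.

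Section 2 treats the recovery problem. Section 3 solves a filtering problem with both Gaussian noise and an $L_1$-perturbation, and Section 4 reduces contaminated regression to it. Section 5 proves Theorem 1 and ends with some remarks.

The letters $C,c$ denote positive constants, independent of $n$, $f$ and the contamination, which need not be the same in different places. All terms $o(1)$ and $o_p(1)$ are uniform in $f$ and the contamination. We write $\|\cdot\|_W$ for the full norm of $W_2^m$, and $\operatorname{Var}F=E\|F-EF\|^2$ for a random function $F$.

## 2. Optimal recovery under $L_1$-perturbations

The quantity $\omega_T$ is a squared radius of information; see Micchelli and Rivlin (1977), and Donoho (1994) for the use of such quantities in statistics.

For all $T\ge1$, with $C$ independent of $T$,
$$\|F\|_W\le C(\|D^mF\|+\|F\|_1),\qquad F\in W_2^m(0,T).\tag{2.1}$$
This is standard for $1\le T\le2$, and follows in general by summing squares over subintervals. Hence $\mathcal C_T(g,p,\delta)$ is convex and compact in $L_2$. If it is nonempty, it contains the center of its smallest enclosing ball, which we call its center. By the minimax theorem, its squared radius is the supremum of $\operatorname{Var}F$ over random elements $F$ of the set with finitely many values.

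Put $\beta=(\delta^2/p)^\alpha$. The substitution $F\mapsto\delta\beta^{-1}F(\cdot/\beta)$ gives
$$\omega_T(p,\delta)=p^\alpha\delta^{2-2\alpha}\,\omega_{T/\beta}(1,1),\qquad p,\delta>0.\tag{2.2}$$

**LEMMA 2.1.** *The limit $\Lambda_m$ exists, and $0<\Lambda_m<\infty$. For each $\eta>0$ there are a number $T_0$, a random pair $(F^0,F^1)$ of functions in $W_2^m(0,\infty)$ with finitely many values, and nonrandom continuous functions $g^0,g^1$, with the following properties. All four functions vanish beyond $T_0$. For every $T\ge2T_0$, the functions $F=F^0+F^1(T-\cdot)$ and $g=g^0+g^1(T-\cdot)$ satisfy*
$$F\in\mathcal C_T(g,1,1),\qquad \operatorname{Var}F\ge\Lambda_m-\eta.$$

**PROOF.** For the moment let $\Lambda_m$ be the upper limit. It is finite by (2.1). It is positive because $\mathcal C_T(0,1,1)$ contains a fixed bump and its negative. It suffices to construct the functions, since they show that the lower limit is at least $\Lambda_m-\eta$.

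For arbitrarily large $S$ there are $g$ and a finitely valued $F\in\mathcal C_S(g,1,1)$ with $\operatorname{Var}F\ge\Lambda_m-\eta/2$. Put $U=F-EF$. By (2.1), $\|U\|_W\le C$, so some interval $I\subset[0,S]$ of length 3 has $E\|U\|_{W(I)}^2\le C/S$. Take a smooth cutoff $0\le\chi\le1$ which is 1 off $I$ and 0 on the middle third of $I$. Set
$$\tilde g=EF+\chi(g-EF),\qquad \tilde F=EF+\chi U\,1\{\|U\|_{W(I)}\le S^{-1/4}\}.$$
The difference $\tilde F-\tilde g$ is either $\chi(F-g)$ or $\chi(EF-g)$. The indicator vanishes with probability at most $CS^{-1/2}$. Therefore
$$\|\tilde F-\tilde g\|_1\le1,\qquad \|D^m\tilde F\|\le1+CS^{-1/4},\qquad E\|\tilde F-F\|^2\le CS^{-1/2}.$$

Near the midpoint of $I$, all values of $\tilde F$ agree with $EF$. Subtract from $\tilde F$ and $\tilde g$ the Taylor polynomial of $EF$ of degree $m-1$ at that point. Cut there, reflect the right piece, and extend both pieces by zero to half-lines. The pieces of $\tilde F$ then belong to $W_2^m(0,\infty)$.

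Finally divide all functions by $1+CS^{-1/4}$. This restores the derivative bound and leaves room to approximate the pieces of $\tilde g$ in $L_1$ by continuous functions of bounded support. For large $S$ the variance has decreased by less than $\eta/2$. □

Let $N_m$ be the best constant in the Nash inequality
$$\|F\|^2\le N_m\|D^mF\|^{2\alpha}\|F\|_1^{2-2\alpha}$$
for $F\in W_2^m(0,\infty)$ of bounded support. The extremal function and the use of Poincaré's inequality in the next proof come from the theory of the sharp Nash inequality (Carlen and Loss, 1993).

**LEMMA 2.2.** *We have $N_m\le\Lambda_m\le2^{1-\alpha}N_m$, and $\Lambda_1=3(2\pi)^{-2/3}$.*

**PROOF.** The first inequality follows by taking $g=0$ and the two functions $\pm F$, suitably scaled.

By Hölder's inequality, the Nash inequality holds with the same constant on a disjoint union of two half-lines. Apply it to the difference $U$ of two independent copies of the pair in Lemma 2.1. Since $E\|D^mU\|^2\le2$ and $\|U\|_1\le2$,
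$$\Lambda_m-\eta\le\tfrac12E\|U\|^2\le\tfrac12N_m2^\alpha2^{2-2\alpha}=2^{1-\alpha}N_m.$$

Now let $m=1$ and $\beta=(2\pi)^{-1/3}$. The function
$$F(t)=(\pi\beta)^{-1}\big(1+\cos(t/\beta)\big)1\{t\le\pi\beta\}$$
has $\|F\|_1=\|DF\|=1$ and $\|F\|^2=3\beta^2$. Hence $\Lambda_1\ge3\beta^2$.

Conversely, let $T$ be a multiple of $\pi\beta$, and divide $[0,T]$ into intervals $I$ of length $\pi\beta$. For a random $F\in\mathcal C_T(g,1,1)$, apply the Poincaré inequality to $F-EF$ on each $I$. This gives
$$\operatorname{Var}F\le\beta^2E\|DF\|^2+\frac1{\pi\beta}\sum_I\operatorname{Var}\int_IF\le\beta^2+\frac1{\pi\beta}E\sum_I\Big(\int_I(F-g)\Big)^2 .$$
The right side is at most $\beta^2+(\pi\beta)^{-1}=3\beta^2$. □

For later use put
$$v=\frac1\pi\int_0^1(1-\nu^m)^2d\nu=\frac{2m^2}{\pi(m+1)(2m+1)},\qquad \mu=\frac{\kappa_mv}{2\pi}.$$
The weighted inequality of arithmetic and geometric means gives
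$$\gamma(m,p)\,x^{1-\alpha}\le p+vx,\qquad\text{with equality if }vx=2mp.\tag{2.3}$$
Taking $x=\kappa_m\delta^2/(2\pi)$, we obtain
$$\Lambda_mp^\alpha\delta^{2-2\alpha}\le p+\mu\delta^2.\tag{2.4}$$

## 3. Minimax filtering with an $L_1$-perturbation

Consider a sequence of models indexed by $n$, with integers $T\to\infty$ and known bounded numbers $\sigma,\delta\ge0$. We observe on $[0,T]$ the function
$$g=F+\zeta+e+r,\tag{3.1}$$
under the following assumptions.

(A) $F$ is nonrandom, and $u=D^mF$ satisfies $\|u\|^2\le P$.

(B) $\zeta$ is centered Gaussian with covariance operator $\sigma^2T^{-1}\Pi$. Here $\Pi$ is the orthogonal projection onto the step functions of a nonrandom partition of $[0,T]$ whose mesh tends to zero. Moreover $\|\zeta\|_\infty=o_p(1)$.

(C) $\|e\|_1\le\delta+o(1)$ almost surely, and $E\|r\|^4=o(1)$. Both $e$ and $r$ may depend on $\zeta$ in any way.

**THEOREM 3.1.** *Under* (A)–(C), *for each $\theta\in(0,1)$ there are estimators $\hat F$ with*
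$$E\|\hat F-F\|^2\le P+v\sigma^2+\mu\delta^2+C\theta+o(1),$$
*where $C$ does not depend on $\theta$.*

The proof needs two lemmas. The intervals $I_i=[i-1,i]$ will be called cells. Put
$$\|h\|_*=\Big(\sum_i\|h\|_{L_1(I_i)}^2\Big)^{1/2}\le\min(\|h\|_1,\|h\|).$$
Call $G\in L_2(\mathbb R)$ *admissible* if its Fourier transform is bounded and has compact support. We extend $u$ and $\zeta$ by zero to $\mathbb R$.

**LEMMA 3.1.** *For a fixed admissible $G$ we have $\|G*h\|\le C_G\|h\|_*$. Furthermore*
$$\|G*\zeta\|^2=\sigma^2\|G\|^2+o_p(1),\qquad \langle G*\zeta,u\rangle=o_p(1),\qquad \|G*\zeta\|_{L_4(0,T)}=o_p(1).$$

**PROOF.** Write $G=G*G_1$ with a Schwartz function $G_1$. Young's inequality for sequences gives $\|G_1*h\|\le C_G\|h\|_*$, and convolution with $G$ is bounded on $L_2$. This proves the first claim.

The variance of $G*\zeta(x)$ is $\sigma^2T^{-1}\|\Pi G(x-\cdot)\|^2$. By Poincaré's inequality, omitting $\Pi$ changes the squared norm on $[0,T]$ by at most the squared mesh times $\|DG(x-\cdot)\|^2_{L_2(0,T)}$. Integration over $x\in\mathbb R$ yields $E\|G*\zeta\|^2=\sigma^2\|G\|^2+o(1)$.

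The covariance operator of $G*\zeta$ has norm $O(1/T)$ and bounded trace. Thus both $\|G*\zeta\|^2$ and $\langle G*\zeta,u\rangle$ have variance $O(1/T)$. Finally, $E\int_0^T(G*\zeta)^4\le3\sigma^4\|G\|^4/T$. □

We next introduce a smooth preliminary estimator. Let $\varphi_i=\varphi(\cdot-i)$ be a smooth partition of unity, with $\varphi$ supported in $[-1,1]$. Let $\Pi_i$ be the least squares projection onto polynomials of degree less than $m$ on $[i-1,i+1]\cap[0,T]$. Put
$$B=\sum_{i=0}^T\varphi_i\Pi_ig.$$
Since $B-F=\sum\varphi_i(\Pi_iF-F)+\sum\varphi_i\Pi_i(g-F)$, Taylor's formula and the equivalence of norms on polynomials give
$$\|B-F\|_W^2\le C\Big(P+\|e\|_1^2+\|r\|^2+\sum_i\|\Pi_i\zeta\|^2\Big).$$
The operator $\sum\Pi_i$ has norm at most 2 and trace $m(T+1)$. So the last sum has bounded mean and variance $O(1/T)$. Consequently
$$E\|B-F\|_W^4\le C,\tag{3.2}$$
and there are a constant $C_0$ and events $\Omega_n$ of probability $1-o(1)$ on which
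$$\|B-F\|_W\le C_0,\qquad \|\zeta\|_\infty+\|r\|\le o(1).\tag{3.3}$$

The following lemma is the main step. It assigns the perturbation to one part of the data and the noise to the other, and divides $D^mF$ between them.

**LEMMA 3.2.** *For each $\eta\in(0,1)$ there is a decomposition $g=g_1+g_2$, computed from $g$ alone, with the following property. On $\Omega_n$, for large $n$, there are a decomposition $F=F_1+F_2$ and a function $\chi:[0,T]\to[0,1]$, with support of measure at most $C_\eta$, such that*

(i) $\|g_1-F_1\|_1\le\delta+\eta$;

(ii) $\|g_2-F_2-\zeta\|_*\le\eta$;

(iii) $\|D^mF_1-\chi u\|=\|D^mF_2-(1-\chi)u\|\le\eta$;

(iv) $\max_i\|(1-\chi)u\|_{L_2(I_i)}\le\eta$.

*On each of the two end cells, $g_2$ and $F_2$ equal the same polynomial of degree less than $m$.*

**PROOF.** We use a small number $\tau_0$, a large number $R$ and a small number $\tau$, chosen in this order and independently of $n$.

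For a union $V$ of cells, define $\chi_V$ by convolving the indicator of the $R$-neighborhood of $V$ with a fixed smooth probability density rescaled to $[-R,R]$. Then $0\le\chi_V\le1$, $\chi_V=1$ on $V$, and $\chi_V=0$ at distance more than $2R$ from $V$. Its derivatives of orders $1,\dots,m$ are bounded by $C/R$.

Let $V$ consist of the two end cells and of the cells with
$$\|g-B\|_{L_1(I_i)}+\|D^mB\|_{L_2(I_i)}>\tau.$$
This set is observable. Let $S$ be the unobservable union of the cells with
$$\|u\|_{L_2(I_i)}+\|e\|_{L_1(I_i)}>\tau_0.$$
The set $S$ has at most $C\tau_0^{-2}$ cells. On $\Omega_n$, for large $n$, we have $\|g-B-\zeta\|_*+\|D^mB\|\le C$ and $\|\zeta\|_\infty<\tau/2$. So $V$ has at most $C\tau^{-2}$ cells.

Put $\chi=\chi_V+\chi_S(1-\chi_V)$. Its support has bounded measure, and $\chi=1$ on $S\cup V$. This gives (iv) if $\tau_0\le\eta$. The function $\chi-\chi_V$ vanishes on $V$ and is supported in at most $CR\tau_0^{-2}$ cells. Hence
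$$\|(\chi-\chi_V)(g-B)\|_1+\|(\chi-\chi_V)D^mB\|\le CR\tau_0^{-2}\tau.\tag{3.4}$$

Let $B_0$ be the $m$-fold integral of $(1-\chi_V)D^mB$ from 0. Define
$$g_2=B_0+(1-\chi_V)(g-B),\qquad F_2=B_0+(1-\chi)(F-B),$$
and $g_1=g-g_2$, $F_1=F-F_2$. The assertion about the end cells holds because $\chi=\chi_V=1$ there. Direct calculation gives
$$g_1-F_1=\chi(e+\zeta+r)-(\chi-\chi_V)(g-B),$$
$$g_2-F_2-\zeta=(1-\chi)(e+r)-\chi\zeta+(\chi-\chi_V)(g-B).$$
By (3.3) and the bound on the support of $\chi$, the norms $\|\chi\zeta\|_1$, $\|\chi r\|_1$ and $\|r\|_*$ are $o(1)$. By the definition of $S$, we have $\|(1-\chi)e\|_*^2\le\tau_0\|e\|_1$. Leibniz's rule and (3.3) give
$$\|D^mF_2-(1-\chi)u-(\chi-\chi_V)D^mB\|\le C/R.$$
Choose $\tau_0$ and $1/R$ small, and then $\tau$ so that (3.4) is small. This proves (i)–(iii). □

**PROOF OF THEOREM 3.1.** Choose $\lambda\ge1$ with $P\lambda^{-2m}\le\theta$. Define $K,H,L\in L_2(\mathbb R)$ by their Fourier transforms
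$$\widehat K(\nu)=(1-|\nu|^m)_+,\qquad \widehat H(\nu)=\frac{1-\widehat K(\nu)}{(i\nu)^m},\qquad \widehat L(\nu)=1\{|\nu|\le\lambda\}.$$
Thus $K$ is Pinsker's kernel, $\|K\|^2=v$, and $|\widehat H(\nu)|=\min(1,|\nu|^{-m})$.

Suppose $Y=Y_1+Y_2$, where $Y_1$ is integrable with compact support and $D^mY_2\in L_2(\mathbb R)$. Put
$$\mathcal KY=K*Y_1+Y_2-H*D^mY_2,\qquad \mathcal DY=(D^mL)*Y_1+L*D^mY_2.$$
These expressions do not depend on the decomposition. Indeed, a compactly supported $Y\in W_2^m(\mathbb R)$ satisfies $Y=K*Y+H*D^mY$ and $(D^mL)*Y=L*D^mY$.

*The noisy part.* Apply Lemma 3.2 with a number $\eta\le\theta/2$ which will be taken small in terms of $\theta$. Extend $g_2$ and $F_2$ to $\mathbb R$ by their end polynomials. Write $\tilde u=(1-\chi)u$ and $Q=\|L*\tilde u\|^2$. Taking $Y_2=F_2$ and using (ii), (iii) and Lemma 3.1, we find on $\Omega_n$
$$\|\mathcal Kg_2-F_2-K*\zeta+H*\tilde u\|\le C\eta,\qquad \|\mathcal Dg_2-(D^mL)*\zeta-L*\tilde u\|\le C_\lambda\eta.\tag{3.5}$$

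Although $\tilde u$ depends on the noise, for admissible $G$ we have
$$|\langle G*\zeta,\tilde u\rangle|\le|\langle G*\zeta,u\rangle|+C_\eta^{1/4}P^{1/2}\|G*\zeta\|_{L_4(0,T)}=o_p(1).$$
Both $\langle K*\zeta,H*\tilde u\rangle$ and $\langle(D^mL)*\zeta,L*\tilde u\rangle$ are of this form. Also $\|H*\tilde u\|^2\le Q+\theta$ by the choice of $\lambda$, and
$$\|\chi u\|^2\le\|u\|^2-\|\tilde u\|^2\le P-Q.$$
Estimate $Q$ by $\hat Q=\|\mathcal Dg_2\|^2-\sigma^2\|D^mL\|^2$. If $\eta$ is small enough, then (3.5), (iii) and Lemma 3.1 show that with probability $1-o(1)$
$$\|\mathcal Kg_2-F_2\|^2\le v\sigma^2+Q+2\theta,\qquad |\hat Q-Q|\le\frac\theta2,\qquad \|D^mF_1\|^2\le P-Q+\frac\theta2.\tag{3.6}$$

*The perturbed part.* Round $(P-\hat Q)_++\theta$ upward to a multiple $\hat p$ of $\theta$. Let $g_1'$ be the first member of a fixed dense sequence in $L_1(0,T)$ within distance $\theta/2$ of $g_1$. These roundings serve only to ensure measurability. Let $\hat F_1$ be the center of $\mathcal C_T(g_1',\hat p,\delta+\theta)$, or 0 if this set is empty.

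Under (i) and (3.6), the set contains $F_1$, and $\theta\le\hat p\le P-Q+3\theta$. By (2.2), Lemma 2.1 and (2.4),
$$\|\hat F_1-F_1\|^2\le P-Q+3\theta+\mu(\delta+\theta)^2+o(1),\qquad \|\hat F_1-F_1\|_1\le2(\delta+\theta).\tag{3.7}$$

*The cross term.* By (3.7), $\hat F_1-F_1$ is bounded in $L_1$ and $L_2$, hence in $L_{4/3}$. So (3.5) gives
$$|\langle\hat F_1-F_1,\mathcal Kg_2-F_2\rangle|\le C\big(\|K*\zeta\|_{L_4(0,T)}+\|H*\tilde u\|_\infty+\eta\big).$$
Splitting $H$ at $|t|=1/\eta$ and using (iv), we get
$$\|H*\tilde u\|_\infty\le\|H\|(2/\eta+2)^{1/2}\eta+P^{1/2}\|H1_{\{|t|>1/\eta\}}\|,$$
which tends to zero with $\eta$. For small $\eta$, the cross term is therefore at most $\theta$ with probability $1-o(1)$.

When the squared errors in (3.6) and (3.7) are added, $Q$ cancels. Thus, on $[0,T]$ and with probability $1-o(1)$,
$$\|\hat F_1+\mathcal Kg_2-F\|^2\le P+v\sigma^2+\mu\delta^2+C\theta.$$
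Let $\hat F$ be the projection of $\hat F_1+\mathcal Kg_2$ onto the $L_2(0,T)$-ball of radius $C_0$ about $B$. On $\Omega_n$ this does not increase the loss. The loss never exceeds $(C_0+\|B-F\|)^2$, so by (3.2) the exceptional events contribute $o(1)$ to its expectation. □

## 4. Gross errors and binning

We now turn the contaminated sample into an observation of type (3.1). The noise must be that of a mean, while the effect of contamination must be that on a median, whose maximal bias is the least possible (Huber, 1964). We combine three known devices: a minimum distance fit (Donoho and Liu, 1988), robust statistics on bins (Brown, Cai and Zhou, 2008), and limited translation of one estimator about another (Efron and Morris, 1971).

Let $T\to\infty$ be integers, $\ell=1/T$ and $A=\ell^{m-1/2}$. For a function $h$ on $[0,1]$ put $h^\circ(t)=h(\ell t)/A$, $0\le t\le T$. Then
$$\|D^mh^\circ\|=\|D^mh\|,\qquad \|h^\circ\|^2=\ell^{-2m}\|h\|^2,\qquad \|h^\circ\|_1=\|h\|_1/(\ell A).\tag{4.1}$$

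**THEOREM 4.1.** *Suppose that the numbers*
$$\sigma^2=\frac1{n\ell^{2m+1}},\qquad \delta^2=\frac{2\pi s^2}{n^2\ell^{2m+1}}\tag{4.2}$$
*are bounded. Then there is a statistic $g=g(z)$ such that $g^\circ$ satisfies* (3.1) *and* (A)–(C) *with $F=f^\circ$, uniformly over $f\in\Theta$ and all $s$-contaminations.*

Put $M=n\ell A^2=T/\sigma^2$. The hypothesis implies
$$M\ge cT,\qquad M\ge cn^\alpha,\qquad s\le Cn\ell A.\tag{4.3}$$
Let $\Phi$ be the standard normal distribution function. For $x\in\mathbb R^n$ with coordinates $x(j)$, define
$$\Delta(x)=\max_J\frac1{|J|^{1/2}\log n}\max\Big(\Big|\sum_{j\in J}x(j)\Big|,\ \sup_a\big|\#\{j\in J:x(j)\le a\}-|J|\Phi(a)\big|\Big),$$
where $J$ runs over the nonempty sets of consecutive indices. This function is continuous.

For the vector $\xi$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that the supremum over $a$ exceeds $t|J|^{1/2}$ with probability at most $2e^{-2t^2}$. Together with the normal tail bound, this gives
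$$\Pr(\Delta(\xi)>1)\le4n^2\exp(-\tfrac12\log^2n).\tag{4.4}$$

Consider pairs $(\tilde f,\tilde y)$ with $\tilde f\in\Theta$ and $d(\tilde y,z)\le s$, and put $\tilde\xi_j=\tilde y_j-\tilde f(x_j)$. Choose a pair for which $\Delta(\tilde\xi)$ is within 1 of its infimum. The choice can be made measurably, by using a countable dense subset of $\Theta$ and rational replacement values. Since $(f,y)$ is a competitor, the difference $h=f-\tilde f$ satisfies
$$\Delta(\tilde\xi)\le\Delta(\xi)+1,\qquad \tilde\xi_j=\xi_j+h(x_j)\ \text{ for all but at most $2s$ indices.}\tag{4.5}$$

**LEMMA 4.1.** *For large $n$ we have $\|h\|_\infty\le C(1+\Delta(\xi))\log n$. If $\Delta(\xi)\le1$, then moreover $\|h^\circ\|_{W(I)}\le C$ on every unit interval $I\subset[0,T]$.*

**PROOF.** We use the following consequence of Taylor's formula and Lagrange interpolation. On an interval of fixed length, the $W_2^m$-norm of a function is bounded by a constant times the sum of the $L_2$-norm of its $m$th derivative and its absolute values at $m$ points with a fixed minimal separation. Here $\|D^mh\|\le2P^{1/2}$.

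By (4.5), $|h(x_j)|\le(2\Delta(\xi)+1)\log n$ for at least $n/2$ indices. Among these design points there are $m$ with mutual distances at least $1/(4m)$. This proves the first claim.

Let $\Delta(\xi)\le1$, and suppose that $h\ge a\ge0$ on an interval of length $\ell$. Let $J$ index the design points in it, so that $|J|\sim n\ell$. Apart from $2s$ exceptions, $\tilde\xi_j\le a$ implies $\xi_j\le0$ for $j\in J$. Hence, by (4.3),
$$\Phi(a)-\tfrac12\le2s/|J|+3|J|^{-1/2}\log n\le CA.$$
Since $A\to0$, it follows that $a\le CA$. The case $h\le-a$ is analogous. By continuity, every unit interval therefore contains a point where $|h^\circ|\le C$. In a window of length $2m$, take one such point from every second unit interval and apply the bound stated at the outset. □

**PROOF OF THEOREM 4.1.** Divide the indices into bins $J$ of consecutive integers, with sizes between $b$ and $2b$, where
$$b=\lceil n\ell M^{-3/4}\rceil=\lceil M^{1/4}A^{-2}\rceil.$$
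Associate with $J$ the interval $\bigcup_{j\in J}[(j-1)/n,j/n]$, which contains its design points. A subscript $J$ on $\xi$, $\tilde\xi$ or $h$ denotes the average over the indices or design points of the bin. Let $s_J$ be the number of $j\in J$ with $z_j\ne y_j$.

Let $\psi$ be $\Phi^{-1}$ with its values truncated to $[-A^{1/2},A^{1/2}]$. Its Lipschitz constant is $c_n=(2\pi)^{1/2}e^{A/2}$. Put
$$q_J=|J|^{-1}\#\{j\in J:z_j>\tilde f(x_j)\},\qquad t_n=AM^{-1/10}.$$
Write $[\,\cdot\,]_J$ for the projection of the real line onto $[\psi(q_J)-t_n,\psi(q_J)+t_n]$. Our statistic is
$$g=\tilde f+[\tilde\xi_J]_J\qquad\text{on the interval of }J.$$
With $a_J=h_J+\xi_J$, we have on that interval
$$g-f=\xi_J+\big([a_J]_J-a_J\big)+\big([\tilde\xi_J]_J-[a_J]_J\big)+(h_J-h).\tag{4.6}$$

Let $\zeta$ be the first term after rescaling. Its steps have lengths $|J|/(n\ell)\le CM^{-3/4}$ and variances $1/(|J|A^2)$. So its covariance operator is $M^{-1}\Pi=\sigma^2T^{-1}\Pi$. If $\Delta(\xi)\le1$, then $\|\zeta\|_\infty\le M^{-1/8}\log n$. Thus (B) holds.

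Assume now that $\Delta(\xi)\le1$. By Lemma 4.1, $|h|\le CA$, and the oscillation of $h$ over a bin is at most $CAM^{-3/8}$. For an unaltered observation, $z_j>\tilde f(x_j)$ means $\xi_j>-h(x_j)$. Therefore
$$|q_J-\Phi(h_J)|\le s_J/|J|+CAM^{-3/8}+AM^{-1/8}\log n.$$
For large $n$ we have $\psi(\Phi(h_J))=h_J$, and also $|\xi_J|\le AM^{-1/8}\log n$. By (4.3) it follows that
$$|\psi(q_J)-a_J|\le c_ns_J/|J|+t_n.$$
Hence the second term of (4.6) is at most $c_ns_J/|J|$ in modulus. Let $e$ be this term after rescaling. Then
$$\|e\|_1\le\frac{c_ns}{n\ell A}=\delta+o(1).$$

The third term is bounded both by $2t_n$ and by $|J|^{-1}\sum_{j\in J}|\tilde y_j-y_j|$. At most $2s$ of the differences $\tilde y_j-y_j$ are nonzero, and each is at most $C\log n$ in modulus. After rescaling, this term thus has supremum norm at most $2M^{-1/10}$ and $L_1$-norm at most $C\log n$. Its $L_2$-norm is $o(1)$.

By Lemma 4.1, the rescaled fourth term has squared $L_2$-norm at most
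$$CM^{-3/2}\|Dh^\circ\|^2\le CM^{-3/2}T=o(1).$$
Let $r$ be the sum of the rescaled third and fourth terms.

If $\Delta(\xi)>1$, put $e=0$ and $r=g^\circ-f^\circ-\zeta$. Since $|g-\tilde f|\le A^{1/2}+t_n$, Lemma 4.1 gives $\|r\|\le C\ell^{-m}(1+\Delta(\xi))\log n$. The moments of this bound grow at most polynomially in $n$. By (4.4) and the Cauchy–Schwarz inequality, this event contributes $o(1)$ to $E\|r\|^4$. Thus (C) holds. □

## 5. Minimax smoothing under contamination

The assertion of Theorem 1 about $\Lambda_m$ is contained in Lemma 2.1. Part (iii) follows from Lemma 2.2, because $\gamma(1,1)=3^{1/3}(2\pi)^{-2/3}$. For the remaining parts write
$$\varepsilon=s/n,\qquad \rho_n=\gamma(m,P)(n^{-1}+\kappa_m\varepsilon^2)^{1-\alpha}.$$

**THEOREM 5.1.** *If $s=o(n)$, then $R_n(s)\ge\rho_n(1+o(1))$.*

We use Pinsker's lower bound in the following form, a case of Theorem 2.1 in Nussbaum (1985). Suppose that one observes $\vartheta_j+n^{-1/2}\xi_j$, $j\le n$, subject to $\sum(\pi(j+k))^{2m}\vartheta_j^2\le p$, with $k\ge0$ and $p>0$ fixed. Then the minimax quadratic risk is at least
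$$\gamma(m,p)\,n^{\alpha-1}(1+o(1)).\tag{5.1}$$
We combine this with the familiar fact that contamination makes nearby laws indistinguishable; see Chen, Gao and Ren (2018). The two bounds have to be combined so that they add.

**PROOF.** Passing to subsequences, assume that $(1+\kappa_mn\varepsilon^2)^{-1}\to w\in[0,1]$. If $w=1$, the claim follows from $R_n(s)\ge R_n(0)$ and Nussbaum's theorem. So let $w<1$, in which case $s\ge c\sqrt n$.

Fix $\eta\in(0,1)$ and put
$$P_0=wP,\qquad P_1=(1-w)P,\qquad \delta_n=(1-\eta)(2\pi)^{1/2}\varepsilon,\qquad \beta=(\delta_n^2/P_1)^\alpha.$$
Then $\beta\to0$ and $n\beta\to\infty$. Take the functions of Lemma 2.1 with $T=1/\beta$ and rescale them as in (2.2). This yields a nonrandom $g$ and a random $f_1\in\mathcal C_1(g,P_1,\delta_n)$, with a fixed number $k$ of values, such that
$$\operatorname{Var}f_1\ge(\Lambda_m-\eta)P_1^\alpha\delta_n^{2-2\alpha},\qquad \frac1n\sum_j|f_1(x_j)-g(x_j)|\le\delta_n(1+o(1)).\tag{5.2}$$
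The second relation is convergence of Riemann sums for finitely many fixed continuous functions of bounded support.

Let $\mathcal V$ be the space of trigonometric polynomials $f_0$, of period 1 and degree less than $(n-1)/2$, which satisfy $f_0(0)=0$ and $\langle D^mf_0,D^mf_1\rangle=0$ for all $k$ values of $f_1$. Let
$$\Theta_0=\{f_0\in\mathcal V:\|D^mf_0\|^2\le P_0\}.$$
All functions $f=f_0+f_1$ with $f_0\in\Theta_0$ belong to $\Theta$. They also lie in a fixed ball of $L_2$. By projection, we may assume that $\hat f$ takes its values in this ball.

The total variation distance between $N(a,1)$ and $N(a',1)$ is at most $|a-a'|/\sqrt{2\pi}$. Given $f=f_0+f_1$, couple each $y_j$ maximally with a variable $\tilde z_j\sim N(f_0(x_j)+g(x_j),1)$, independently over $j$. By (5.2), $d(y,\tilde z)$ is a sum of independent indicators with total mean at most $(1-\eta+o(1))s$. By Chernoff's bound, it exceeds $s$ with probability at most $e^{-c\sqrt n}$.

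Let $z=\tilde z$ if $d(y,\tilde z)\le s$, and $z=y$ otherwise. This is an $s$-contamination. The law of $\tilde z$ does not depend on $f_1$. Averaging over $f_1$, we see that the maximal risk of $\hat f$ is at least
$$\operatorname{Var}f_1+\sup_{f_0\in\Theta_0}E\|\hat f(\tilde z)-Ef_1-f_0\|^2-Ce^{-c\sqrt n}.\tag{5.3}$$
Since $g$ is known, the middle term is at least the minimax risk over $\Theta_0$ without contamination.

For $f_0\in\mathcal V$ we have $\sum f_0^2(x_j)=(n-1)\|f_0\|^2$. The uncontaminated problem is therefore a Gaussian sequence model with noise variance $1/(n-1)$ and dimension $n'=n-O(1)$, where $n'\le n-1$. Without the $k+1$ linear constraints, the $j$th eigenvalue of the form $\|D^mf_0\|^2$ is at most $(\pi j)^{2m}$. By interlacing, its $j$th eigenvalue on $\mathcal V$ is at most $(\pi(j+k+1))^{2m}$.

Multiply the observations by $((n-1)/n')^{1/2}=1+o(1)$ and apply (5.1). For $w>0$, the middle term of (5.3) is then at least $\gamma(m,P_0)n^{\alpha-1}(1+o(1))$. For $w=0$ this bound is trivial.

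Finally,
$$\gamma(m,P_0)n^{\alpha-1}/\rho_n\to w,\qquad \Lambda_mP_1^\alpha(2\pi\varepsilon^2)^{1-\alpha}/\rho_n\to1-w.$$
Insert these relations and (5.2) into (5.3), and let $\eta\to0$. □

**THEOREM 5.2.** *If $s=o(n)$, then $R_n(s)\le\rho_n(1+o(1))$.*

**PROOF.** Choose integers $T=1/\ell\to\infty$ with
$$\ell^{2m+1}\sim\frac{v(n^{-1}+\kappa_m\varepsilon^2)}{2mP}.$$
The numbers (4.2) then satisfy $v\sigma^2+\mu\delta^2\to2mP$. In particular they are bounded. The equality case of (2.3) gives $\rho_n\sim(2m+1)P\ell^{2m}$.

Apply the estimator of Theorem 3.1 to the statistic of Theorem 4.1, and scale back by (4.1). We obtain
$$R_n(s)\le\ell^{2m}\big((2m+1)P+C\theta+o(1)\big).$$
Since $\theta$ is arbitrary, the claim follows. □

Theorems 5.1 and 5.2 together are part (i) of Theorem 1.

**PROOF OF THEOREM 1(ii).** We follow the comparison of the two losses in Nussbaum (1985). For either loss, estimators may be assumed to take values in $\Theta$. For the $L_2$-loss, project onto $\Theta$. For the discrete loss, project onto the closed convex set of value vectors of $\Theta$ and interpolate by the natural spline, which minimizes $\|D^m\cdot\|$.

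Lemma 4.1 of that paper states that, for large $n$ and all $h\in W_2^m(0,1)$,
$$\big|\|h\|^2-\|h\|_n^2\big|\le Cn^{-1}\big(\|h\|_n^2+\|D^mh\|^2\big).$$
Take $h=\hat f-f$, so that $\|D^mh\|^2\le4P$. The two minimax risks then differ at most by a factor $1+O(1/n)$ and a summand $O(1/n)=o(\rho_n)$. □

**REMARKS.**

(1) The condition $s=o(n)$ covers every case in which the minimax risk tends to zero. Indeed, suppose $s\ge cn$ and $R_n(s)\to0$ along a subsequence. Since $R_n$ is monotone in $s$, this contradicts Theorem 1 applied to a sequence $s'$ for which $s'/n\to0$ sufficiently slowly.

(2) For a location parameter, small variance and small maximal bias have to be traded against each other (Huber, 1964). Theorem 1 involves no such compromise: the term $n^{-1}$ has the coefficient belonging to the mean, and the factor $2\pi$ in $\kappa_m$ is that of the median. This is possible because the tolerance $t_n$ of Section 4 lies far above the noise of a bin and far below the height $A$ of a harmful perturbation.

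(3) The lower bound uses the adversary's freedom to choose the altered positions. If at most $s$ positions are chosen at random, the upper bound remains valid, but we do not claim that it is sharp.

(4) The estimator uses $m$, $P$, $s$ and the error law, and we make no claim about its computational cost. The proof of Lemma 2.2 shows that $\Lambda_1=N_1$. We do not know whether $\Lambda_m=N_m$ for $m\ge2$.
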